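# Convergence and consistency of data-driven dynamical models without a model stability assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent sequence models are often trained by maximum likelihood with no constraint that makes them stable, whereas convergence theory assumes that every candidate model forgets its past. We ask what the estimator converges to when this assumption is removed. For linear models we identify the limit. It can be random, with unstable poles at zeros of a power series formed from the data. For an ARMAX system in a stable closed loop, one surplus order and any margin of permitted instability make the estimator inconsistent with probability one. At the correct order there is a critical margin, beyond which the probability of consistency lies strictly between zero and one. For nonlinear probabilistic models under arbitrary control, we show that the average training log-likelihood asymptotically exceeds that of the true system by at most the sum of the model's positive Lyapunov exponents. The bound is sharp and yields a consistent penalized estimator. The examples are first-order linear models and recurrent networks on finite alphabets.

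## I. Introduction

A recurrent sequence model compresses the past into a state and turns that state into a distribution for the next output. This description covers both the linear predictors of system identification and the recurrent networks of machine learning. When such a model is fitted to a controlled system, one would like to know what happens as the data record grows.

Løvland, Grimstad and Imsland [1], following Ljung [2], study this question for classes whose members all forget their past exponentially fast. The maximum likelihood (ML) estimator then approaches the maximizers of a deterministic function, the limit of the expected log-likelihood. However, the over-parameterized classes which motivate [1] typically contain unstable models as well. *What does the ML estimator converge to if they are left in?*

An unstable linear predictor has unbounded expected loss, so one might expect the likelihood to reject it. It need not. Let $\{y_t\}$ be Gaussian white noise of variance $\sigma^2$. For $0<\zeta<1$, predict $y_t$ by $x_t$, where

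$$x_{t+1}=\zeta^{-1}x_t+(\zeta-\zeta^{-1})y_t,\qquad x_1=0. \tag{1}$$

The series $\sum_{t\ge1}y_tz^{t-1}$ almost surely has real zeros arbitrarily close to one. If $\zeta$ is such a zero, the solution of (1) is

$$x_t=(1-\zeta^2)\sum_{k\ge0}\zeta^ky_{t+k}. \tag{2}$$

The recursion is causal, but its output is a weighted sum of the future. It predicts the whole infinite record with mean square error $\zeta^2\sigma^2<\sigma^2$.

We show that this effect governs the unconstrained estimator. Theorem 1 gives its limit for rational linear model classes. Theorem 2 gives a sharp bound on the likelihood that instability can gain in nonlinear classes. Theorem 3 determines when consistency survives in ARMAX classes. It also shows that for over-parameterized output error models, any linear feedback changes the probability of consistency from one to zero, although the noise model is exact.

### A. Structure of paper

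Section II discusses earlier work. Sections III and IV give the setting and the assumptions. Convergence is treated in Section V and consistency in Section VI. Section VII works out examples, and Section VIII concludes. The longer proofs are in the appendices.

### B. Notation

Signals are written in lowercase and their transforms in capitals, as in $Y(z)=\sum_{t\ge1}y_tz^{t-1}$. Thus $z$ is the delay, and poles in the open unit disc $\mathbb D$ are *unstable*. An integral with no stated measure is the average over $|z|=1$. The symbol $^*$ is the conjugate transpose, $\|\cdot\|$ is the spectral norm, and $\star$ marks the true system. Convergence to a set means that the distance to it tends to zero. For a square matrix $M$ with singular values $s_i$, we put $\Lambda(M)=\prod_i\max(1,s_i)$.

## II. Related work

*a) Consistency under stability.* The convergence results of [1], [2] assume that the model class is uniformly stable. The linear theory also admits zeros of the noise model on the unit circle [3], and Theorem 3(a) below is of this classical kind. For nonlinear observation-driven models, Straumann and Mikosch [4] require contraction on average. Wintenberger [5] and Blasques et al. [6] impose an empirical version of that condition as a constraint. These results exclude expanding predictors, so they do not describe the estimator studied here.

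*b) Error surfaces of recurrent models.* The closest precursor of our linear results is due to Horn, De Jesús and Hagan [7]. They explain spurious valleys in the error surfaces of recurrent networks through roots of random polynomials, and the cancellation behind (2) is essentially their mechanism. Ribeiro et al. [8] quantify the loss of smoothness outside the contractive region. Both works treat instability as an obstacle to optimization. We show that the valleys can contain the *global* optimum for all large samples, and we determine their limiting depth. The ability of a recurrent network to store a long string in one weight is also known, see [9].

*c) Entropy and overfitting.* McGoff and Nobel [10] fit autonomous dynamical models with a free initial state. They show that families of zero entropy separate signal from noise, and that least squares can be inconsistent under positive entropy and sufficiently large noise. Their limit sets are deterministic. Our models are driven by closed-loop data from a fixed initial state, our limits are random, and the failure occurs at every noise level.

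The proof of Theorem 2 combines the volume counting behind Ruelle's inequality [11] and data-rate theorems [12] with the coding argument of Barron and Cover [13]. In random dynamical systems, a link between dependence on the future and positive Lyapunov exponents was found by Crauel [14].

## III. Problem statement

### A. Dataset

The observations $w_t=(y_t,u_t)^\top$ lie in a subset of a Euclidean space, with finite alphabets encoded one-hot. Given the past, the system draws $y_t$ from a density $p_t$ with respect to a fixed $\sigma$-finite measure $\nu$. The controller then chooses $u_t$ using $y_t$ and the past.

### B. Model class

Let $\Theta$ be a compact subset of a Euclidean space. The model $\theta\in\Theta$ has state $x_t=x_t(\theta)\in\mathbb R^d$ and predictive density $q_{\theta,t}$, where

$$x_1=0,\qquad x_{t+1}=f_\theta(x_t,w_t),\qquad q_{\theta,t}=q_\theta(\cdot\mid x_t). \tag{3}$$

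In a *linear* class, $q_{\theta,t}$ is Gaussian with fixed variance $\sigma^2$. Its prediction errors are given by the power series identity

$$\sum_{t\ge1}\varepsilon_t(\theta)z^{t-1}=F_\theta(z)W(z),\qquad F_\theta=N_\theta/C_\theta. \tag{4}$$

Here $W=(Y,U)^\top$, $N_\theta$ is a row of polynomials with $N_\theta(0)=(1,0)$, and $C_\theta$ is a polynomial with $C_\theta(0)=1$. The degrees are at most $n$, and the coefficients are continuous in $\theta$. The usual rational structures $y=G_\theta u+H_\theta e$ have this form, with $F_\theta=H_\theta^{-1}(1,-G_\theta)$.

### C. Objective function

The average log-likelihoods of the model and of the system are

$$L_T(\theta)=\frac1T\sum_{t=1}^T\log q_{\theta,t}(y_t),\qquad L_T^\star=\frac1T\sum_{t=1}^T\log p_t(y_t).$$

The ML estimator $\hat\theta_T$ is any measurable maximizer of $L_T$. In a linear class it minimizes $V_T(\theta)=\frac1T\sum_{t\le T}|\varepsilon_t(\theta)|^2$. For general classes, we measure the error along the record by

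$$D_T(\theta)=\frac1T\sum_{t=1}^T\mathsf H^2(p_t,q_{\theta,t}),\qquad \mathsf H^2(p,q)=1-\int\sqrt{pq}\,d\nu .$$

### D. Goal

We want the limit of $\hat\theta_T$ without assuming that the models are stable. The objective then need not converge uniformly. For linear classes we prove pointwise convergence together with a lower bound along moving parameters. This gives epi-convergence, which is enough to locate the minimizers.

## IV. Assumptions

### A. Stability

Stability is assumed only of the data. For the linear convergence result we need the following.

**(D1)** The process $\{w_t\}$ is zero-mean and ergodic stationary, with $\mathbf E[w_{t+k}w_t^*]=\int z^{-k}\Phi$. The spectral density satisfies $cI\preceq\Phi\preceq c^{-1}I$ for some $c>0$.

For the linear consistency result we specify the loop.

**(D2)** The data are the stationary solution of

$$A^\star y=B^\star u+C^\star e,\qquad u=r-(K_1/K_2)y.$$

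Here $e$ and $r$ are independent Gaussian white noises with variances $\sigma^2,\sigma_r^2>0$. All five polynomials are real, with $A^\star(0)=C^\star(0)=K_2(0)=1$ and $B^\star(0)=0$. The polynomials $C^\star$ and $\chi=A^\star K_2+B^\star K_1$ have no zeros in $\overline{\mathbb D}$, and $K_2$ has none on the unit circle.

Under (D2) we have $w=Se+S_rr$, where

$$S=\frac{C^\star}{\chi}\begin{pmatrix}K_2\\-K_1\end{pmatrix},\qquad S_r=\frac{K_2}{\chi}\begin{pmatrix}B^\star\\A^\star\end{pmatrix}. \tag{5}$$

Since $\det(S,S_r)=K_2C^\star/\chi$ does not vanish on the circle, (D2) implies (D1).

The instability of a model is measured as follows. Split $\{1,\dots,T\}$ into blocks of length $m=\lceil\sqrt T\rceil$, the last possibly shorter, and number them $0,\dots,b$. For $j<b$, let $M_j(\theta)$ be the Jacobian of $x_{(j+1)m+1}$ with respect to $x_{jm+1}$ along (3). Put

$$h_T(\theta)=\frac1T\sum_{j<b}\log\Lambda(M_j(\theta)).$$

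This is the sum of the positive finite-time Lyapunov exponents, averaged over the blocks. It can be computed from the data.

### B. Regularity

For nonlinear classes we use a condition on a single step of the recursion.

**(R)** There is a $\kappa\ge2$ such that $f_\theta$ is continuously differentiable in $x$ with $\|\partial_xf_\theta\|\le\kappa$. For each $a\ge2$, on the set $|x|,|w|\le a$, the maps $f_\theta(x,w)$, $\partial_xf_\theta(x,w)$, $\log q_\theta(y\mid x)$ and $q_\theta(\cdot\mid x)\in L^1(\nu)$ are $a^\kappa$-Lipschitz in $(\theta,x)$.

ARMAX predictors and tanh networks with softmax outputs satisfy (R) on every compact parameter set. Unstable and chaotic models are allowed.

## V. Convergence

For a linear class, call $\theta$ *admissible* if $F_\theta W$ has no poles in $\mathbb D$. This property depends on the realized data. Define

$$J(\theta)=\int F_\theta\Phi F_\theta^*\in[0,\infty],\qquad V(\theta)=\begin{cases}J(\theta)&\text{if $\theta$ is admissible,}\\ \infty&\text{otherwise.}\end{cases}$$

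**Theorem 1.** *Assume (D1) and (4). Almost surely, the following hold simultaneously for all $\theta\in\Theta$:*

*(i) $V_T(\theta)\to V(\theta)$;*

*(ii) $\liminf_TV_T(\theta_T)\ge V(\theta)$ whenever $\theta_T\to\theta$.*

*The same is true for any number of inputs, including none, and for complex data and coefficients.*

*Proof.* See Appendix I. ∎

**Corollary 1.** *In the setting of Theorem 1, suppose that some $F_\theta$ has no poles in $\overline{\mathbb D}$. Then $\hat\theta_T\to\operatorname{argmin}_\Theta V$ almost surely.*

*Proof.* The function $V$ is finite somewhere. If a subsequence of $\hat\theta_T$ tends to $\theta$, then along it

$$V(\theta)\le\liminf V_T(\hat\theta_T)\le\lim V_T(\theta')=V(\theta')$$

for every $\theta'$. The claim follows by compactness. ∎

The classical criterion $J$ therefore remains valid outside the stable region, but only on a random set. There it is the error variance of a *noncausal* filter, which can be smaller than that of every causal predictor.

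Taking expectations hides this set. If $F_\theta$ has a pole in $\mathbb D$, its Taylor coefficients are not square summable, and (D1) gives $\mathbf E[L_T(\theta)]\to-\infty$. We will see that the estimator can converge to such models with probability one.

For general classes, the next result limits what a model can gain by anticipating the data. Let $\Theta_T=\{\theta\in\Theta:\max_{t\le T}|x_t(\theta)|\le T\}$. If the states are uniformly bounded, then $\Theta_T=\Theta$ for large $T$.

**Theorem 2.** *Assume (R), and let the system and controller be arbitrary subject to $|w_t|=o(t)$ almost surely. Fix $\alpha\in[1,2]$. There is a constant $c_1$, depending only on $\kappa$, $d$ and $\Theta$, such that almost surely, for all large $T$ and all $\theta\in\Theta_T$,*

$$L_T(\theta)-L_T^\star+2(\alpha-1)D_T(\theta)\le\alpha h_T(\theta)+\frac{c_1}{\sqrt T}. \tag{6}$$

*Proof.* See Appendix II. ∎

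With $\alpha=1$, the gain over the true system is at most $h_T(\theta)+o(1)$. The number of parameters enters only the vanishing term, and no stationarity is needed. Section VII-A shows that the coefficient one cannot be lowered.

## VI. Consistency

Assume (D2). Suppose that $A^\star,B^\star,C^\star$ have no common zero, and let $n^\star$ be the largest of their degrees. Fix $n\ge n^\star$ and a number $R$ larger than twice the modulus of every coefficient of $A^\star$ and $B^\star$.

For $\rho\ge1$, let $\Theta(\rho)$ consist of the real polynomial triples $\theta=(A,B,C)$ of degree at most $n$ such that:

- $A(0)=C(0)=1$ and $B(0)=0$;
- the coefficients of $A$ and $B$ lie in $[-R,R]$;
- $C$ has no zeros in $|z|<1/\rho$.

Put $F_\theta=(A,-B)/C$. This is the compact ARMAX class whose predictors have spectral radius at most $\rho$. Let $F^\star=(A^\star,-B^\star)/C^\star$ and $\Theta^\star=\{\theta:F_\theta=F^\star\}$. The *probability of consistency* is $\pi=\mathbf P(\hat\theta_T\to\Theta^\star)$.

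**Lemma 1.** *Let $J(\theta)<\infty$ and $\Delta=F_\theta-F^\star$. Then*

$$J(\theta)=\sigma^2+2\sigma^2\int\Delta S+\int\Delta\Phi\Delta^*. \tag{7}$$

*If $F_\theta S$ has no poles in $\mathbb D$, then $J(\theta)\ge\sigma^2$, with equality only on $\Theta^\star$.*

*Proof.* By (5), $F^\star S=1$ and $F^\star S_r=0$. Hence $\Phi(F^\star)^*=\sigma^2S$, and expanding $J$ gives (7). Since $J(\theta)<\infty$ and $\Phi\succeq cI$, the rational function $F_\theta$ has no poles on the circle. Under the further hypothesis, $\Delta S$ is analytic on $\overline{\mathbb D}$ and vanishes at the origin, so $\int\Delta S=0$. ∎

**Lemma 2.** *Under (D2), the following hold.*

*(i) Almost surely, each of $Y$ and $U$ has real zeros accumulating at $1$.*

*(ii) Let $W^\circ$ be analytic in $\mathbb D$ with real coefficients. Then $\mathbf P(\sup_{|z|\le a}|W-W^\circ|<\epsilon)>0$ for all $0<a<1$ and $\epsilon>0$.*

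*Proof.* See Appendix III. ∎

**Theorem 3.** *For the class $\Theta(\rho)$, the following hold.*

*(a) If $\rho=1$, then $\pi=1$.*

*(b) If $n>n^\star$ and $\rho>1$, then $\pi=0$. Almost surely, every limit point of $\hat\theta_T$ has an unstable predictor and satisfies $V<\sigma^2$.*

*(c) If $n=n^\star\ge1$, there is a $\rho_c\in(1,\infty)$ such that $\pi=1$ for $\rho<\rho_c$ and $0<\pi<1$ for $\rho>\rho_c$.*

*(d) Suppose that $A^\star=C^\star$, and restrict the class to output error models, $A=C$. Let $n>n^\star$ and $\rho>1$. Then $\pi=1$ in open loop ($K_1=0$), and $\pi=0$ whenever $K_1\ne0$.*

*Proof.* We use Corollary 1 throughout. Note that $V=\sigma^2$ on $\Theta^\star$. If some admissible model has $J<\sigma^2$, then all limit points of $\hat\theta_T$ have $V<\sigma^2$. They lie outside $\Theta^\star$, and by Lemma 1 their predictors have a pole in $\mathbb D$.

*(a)* No $F_\theta$ has a pole in $\mathbb D$, so Lemma 1 gives $\operatorname{argmin}V=\Theta^\star$.

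*(b)* The first entry $S_1$ of $S$ is a nonzero rational function. By Lemma 2(i), there is a zero $\zeta\in(1/\rho,1)$ of $Y$, as close to one as we like, with $S_1(\zeta)\ne0$. Set

$$\theta=(1-z/\zeta)(A^\star,B^\star,C^\star)+(\delta zC^\star,0,0).$$

This belongs to $\Theta(\rho)$ when $\zeta$ is close to one and $\delta$ is small. We have $\Delta=\frac{\delta z}{1-z/\zeta}(1,0)$, so $\theta$ is admissible. The residue theorem and (7) give

$$J(\theta)=\sigma^2-2\sigma^2\delta\zeta S_1(\zeta)+O(\delta^2).$$

This is below $\sigma^2$ for a small $\delta$ of the right sign.

*(c)* Since the true polynomials have no common zero, a triple in $\Theta^\star$ is a polynomial multiple of $\theta^\star=(A^\star,B^\star,C^\star)$. The degree bound then gives $\Theta^\star=\{\theta^\star\}$. Put

$$\mathcal B_\rho=\{\theta\in\Theta(\rho):\theta\ne\theta^\star,\ J(\theta)\le\sigma^2\}.$$

Fatou's lemma shows that $J$ is lower semicontinuous. All models near $\theta^\star$ are stable, so by Lemma 1 they lie outside $\mathcal B_\rho$. Hence $\mathcal B_\rho$ is compact.

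These sets increase with $\rho$, and $\bigcap_{\rho>1}\mathcal B_\rho=\mathcal B_1=\emptyset$. Also, $J(A^\star,B^\star,1+\rho z)\to0$ as $\rho\to\infty$. Therefore $\rho_c=\inf\{\rho:\mathcal B_\rho\ne\emptyset\}$ lies in $(1,\infty)$, and $\pi=1$ for $\rho<\rho_c$. Now let $\rho>\rho_c$.

To prove $\pi>0$, we show that no element of $\mathcal B_\rho$ is admissible when $W$ is close enough to $S$ in the topology of locally uniform convergence. Otherwise there are $W_j\to S$ and $\theta_j\to\theta\in\mathcal B_\rho$ with $F_{\theta_j}W_j$ analytic in $\mathbb D$. These functions converge uniformly on every circle $|z|=a<1$ which avoids the zeros of $C_\theta$. By the maximum principle, $F_\theta S$ has no poles in $\mathbb D$, contradicting Lemma 1. Lemma 2(ii) now gives $\pi>0$.

To prove $\pi<1$, take $(A,B,C)\in\mathcal B_{\rho'}$ with $\rho'<\rho$. Write $C=C_1C_2$, where $C_1=\prod_i(1-z/\zeta_i)$ collects the zeros in $\mathbb D$. There is at least one such zero, by Lemma 1. With $A,B,C_2$ fixed, $J$ is positive, finite and continuous in the $\zeta_i$.

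Multiplying every $\zeta_i$ by a number slightly below one increases $|C_1|$ at every point of the circle, and so strictly decreases $J$. After this change and a further small real perturbation of $C_1$, we may assume that $J<\sigma^2$, that the $\zeta_i$ are distinct, that $1/\rho<|\zeta_i|<1$, and that $A(\zeta_i)\ne0$.

If $W$ is close to $(C_1,0)^\top$, then $AY-BU$ is close to $AC_1$. By Rouché's theorem it has exactly one zero $\zeta_i'$ near each $\zeta_i$, and the set of these zeros is closed under conjugation. Replacing each $\zeta_i$ by $\zeta_i'$ gives an admissible element of $\Theta(\rho)$ with $J<\sigma^2$. By Lemma 2(ii), this happens with positive probability.

*(d)* In open loop, $S=(1,0)^\top$ and $F_\theta S=1$ for every model, so Lemma 1 gives $\pi=1$. If $K_1\ne0$, the second entry $S_2$ of $S$ is nonzero. Repeat (b) with a zero $\zeta$ of $U$ and the perturbation $(0,-\delta zC^\star,0)$. This preserves $A=C$ and gives $J=\sigma^2-2\sigma^2\delta\zeta S_2(\zeta)+O(\delta^2)$. ∎

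Consistency can be restored without removing the unstable models from the class.

**Corollary 2.** *Under the conditions of Theorem 2, suppose that some $\theta^\star$ almost surely satisfies $L_T(\theta^\star)-L_T^\star\to0$, $h_T(\theta^\star)\to0$, and $\theta^\star\in\Theta_T$ for large $T$. Let $1<\alpha\le2$, and let $\tilde\theta_T$ maximize $L_T-\alpha h_T$ over $\Theta_T$. Then $D_T(\tilde\theta_T)\to0$ almost surely.*

*Proof.* By (6) and the definition of $\tilde\theta_T$,

$$2(\alpha-1)D_T(\tilde\theta_T)\le L_T^\star-L_T(\theta^\star)+\alpha h_T(\theta^\star)+c_1/\sqrt T\to0.\qquad∎$$

## VII. Examples

### A. First-order linear models

Let $\{y_t\}$ be Gaussian white noise of variance $\sigma^2$, with no input.

Consider first the class (1) with $\zeta\in[1/2,1]$. The true model is $\zeta=1$. Here $F_\zeta=(1-\zeta z)/(1-z/\zeta)$ has modulus $\zeta$ on the circle, so $J(\zeta)=\zeta^2\sigma^2$. By Corollary 1, the estimator converges to the smallest zero of $Y$ in $[1/2,1)$.

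At any zero $\zeta$ in this interval, (2) shows that $\zeta\in\Theta_T$ for large $T$, and

$$L_T(\zeta)-L_T^\star\to\frac{1-\zeta^2}{2},\qquad h_T(\zeta)\to\log\frac1\zeta .$$

The ratio of these limits tends to one as $\zeta\to1$. By Lemma 2(i), the bound $L_T-L_T^\star\le\alpha h_T+o(1)$ therefore fails almost surely for every $\alpha<1$.

Corollary 2 also fails for $0\le\alpha<1$, because the penalized estimator then keeps a positive gain. The gain at time $t$ is at most $\min(y_t^2,2|x_ty_t|)/(2\sigma^2)$. By the law of large numbers, $x_t$ must stay away from zero on a positive fraction of the record, so $D_T$ does not tend to zero.

Consider next the moving average class $F_\theta=1/(1-\theta z)$ with $|\theta|\le\rho$ and $\rho>\sqrt2$. Here

$$J(\theta)=\frac{\sigma^2}{\big|1-|\theta|^2\big|},$$

which is below $\sigma^2$ exactly when $|\theta|>\sqrt2$. Such a $\theta$ is admissible exactly when $Y(1/\theta)=0$.

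For complex $\theta$ and circular complex noise, the estimator thus converges to the true value $0$ if $Y$ has no zero with $1/\rho\le|z|\le1/\sqrt2$. Otherwise it converges almost surely to the reciprocal of the zero of least modulus there. Peres and Virág [15, Theorem 2] proved that the set of moduli of the zeros of $Y$ has the law of $\{\omega_k^{1/(2k)}\}_{k\ge1}$, with $\omega_k$ independent and uniform on $[0,1]$. Hence

$$\pi=\prod_{k\ge1}\left(1-2^{-k}+\rho^{-2k}\right)\ \xrightarrow{\ \rho\to\infty\ }\ \prod_{k\ge1}\left(1-2^{-k}\right)\approx0.2888 .$$

For real $\theta$ and real noise, $Y(1/\sqrt2)$ and $Y(-1/\sqrt2)$ have correlation $1/3$. Their signs differ with probability about $0.392$, and then $Y$ has a real zero between the two points. The estimator is thus inconsistent with probability above $0.39$ for large $\rho$.

### B. Recurrent network with finite alphabets

Let the inputs and outputs take finitely many values, with at least two output symbols. Consider networks with $d$ units,

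$$x_{t+1}=\tanh(Px_t+Qw_t+b_0),\qquad q_{\theta,t}=\operatorname{softmax}(Ox_t+b_1),$$

where $\|P\|\le\rho$ and all other weights lie in $[-R,R]$ for some $R>0$.

**Proposition 1.** *Let the system be such a network with fewer than $d$ units, started at zero, and let the controller be arbitrary. If $\rho\le1$, then $D_T(\hat\theta_T)\to0$ almost surely. If $\rho>1$, there is a $\gamma>0$ such that almost surely, for all large $T$,*

$$L_T(\hat\theta_T)-L_T^\star\ge\gamma,\qquad D_T(\hat\theta_T)\ge\gamma,\qquad h_T(\hat\theta_T)\ge\gamma .$$

*Proof.* See Appendix IV. ∎

The failure occurs even for independent outputs and uniformly random inputs. Every window of data then has full support, which is the consistency condition given for finite-memory classes in [1].

## VIII. Concluding remarks

Model stability prevents a fitted recursion from using the future of its training record. Without it, the ML estimator of a linear model can converge to a random, unstable limit, and in an over-parameterized ARMAX class it does so almost surely. In nonlinear classes, the gain is bounded by the positive Lyapunov exponents.

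The results concern exact maximizers of the likelihood computed from a fixed initial state. We do not claim that gradient methods find these maximizers. For nonlinear classes we have bounded the gain without identifying the limit, and $D_T$ measures accuracy only along the observed record. The boundary cases $\rho=\rho_c$ in Theorem 3 and $\alpha=1$ in Corollary 2 are not treated.

## Appendix I. Proof of Theorem 1

Let $W_T=\sum_{t\le T}w_tz^{t-1}$. By the ergodic theorem, almost surely all sample autocovariances converge to their expectations. We fix such a realization. The rest of the proof is deterministic.

Convergence of the sample variance gives $|w_t|=o(\sqrt t)$, so $W$ is analytic in $\mathbb D$. The Fourier coefficients of $W_TW_T^*/T$ converge to those of $\Phi$. Uniform approximation by trigonometric polynomials then gives

$$\frac1T\int(P_TW_T)(Q_TW_T)^*\to\int P\Phi Q^* \tag{8}$$

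whenever continuous rows $P_T,Q_T$ converge uniformly on the circle to $P,Q$.

*a) Step 1: Bounded loss forces admissibility.* For (ii), it suffices to consider a subsequence along which $\theta_T\to\theta$ and $V_T(\theta_T)\to v<\infty$. Put $E_T=\sum_{t\le T}\varepsilon_t(\theta_T)z^{t-1}$. By (4),

$$C_{\theta_T}E_T=N_{\theta_T}W_T+\Xi_T, \tag{9}$$

where $\Xi_T$ contains only the powers $z^T,\dots,z^{T+n-1}$. Its coefficients are $O(\sqrt T)$, since $|\varepsilon_t(\theta_T)|^2\le TV_T(\theta_T)$.

Thus $\Xi_T\to0$ locally uniformly in $\mathbb D$. Take a circle $|z|=a<1$ which avoids the zeros of $C_\theta$. By (9), the polynomials $E_T$ converge uniformly on this circle, and hence inside it. Their limit $E$ is analytic and satisfies $C_\theta E=N_\theta W$. Letting $a\to1$ shows that $\theta$ is admissible.

*b) Step 2: The lower bound.* Let $P$ be a row of trigonometric polynomials. The coefficients of $PW_T$ are uniformly $o(\sqrt T)$, so $\int\Xi_T(PW_T)^*=o(T)$. Multiply (9) by $(PW_T)^*/T$ and integrate. The Cauchy–Schwarz inequality and (8) give

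$$\left|\int N_\theta\Phi P^*\right|^2\le v\int|C_\theta|^2P\Phi P^*.$$

This extends to all continuous $P$ by approximation. For $\tau>0$, take $P=N_\theta/(|C_\theta|^2+\tau)$ and put

$$I_\tau=\int\frac{N_\theta\Phi N_\theta^*}{|C_\theta|^2+\tau}.$$

We obtain $I_\tau^2\le vI_\tau$, so $I_\tau\le v$. Monotone convergence as $\tau\downarrow0$ gives $J(\theta)\le v$. Together with Step 1, this proves (ii). It also proves (i) when $V(\theta)=\infty$.

*c) Step 3: Pointwise convergence.* Let $V(\theta)<\infty$, and define $E_T$ with $\theta_T=\theta$. Since $\Phi\succeq cI$, the function $F_\theta$ has no poles on the unit circle. It has a Laurent expansion $\sum_{k\in\mathbb Z}\varphi_kz^k$ there, with $|\varphi_k|\le c_2\lambda^{|k|}$ for some $\lambda<1$.

Since $F_\theta W$ is analytic in $\mathbb D$, its Laurent series in $\lambda<|z|<1$ equals its Taylor series. Hence

$$\sum_{s\ge1}\varphi_{t-s}w_s=\begin{cases}\varepsilon_t(\theta),&t\ge1,\\0,&t\le0.\end{cases}$$

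On the circle, the coefficient of $z^{t-1}$ in $F_\theta W_T-E_T$ is therefore $-\sum_{s>T}\varphi_{t-s}w_s$ for $t\le T$, and $\sum_{s=1}^T\varphi_{t-s}w_s$ for $t>T$. In both cases its modulus is at most

$$c_2\lambda^{|t-T|}\sum_{s\ge1}\lambda^{|s-T|}|w_s|.$$

The last sum is $o(\sqrt T)$, so $\int|F_\theta W_T-E_T|^2=o(T)$. By (8), $V_T(\theta)=\frac1T\int|E_T|^2\to J(\theta)$. ∎

## Appendix II. Proof of Theorem 2

We construct one randomized causal predictor which imitates any given model with probability at least $\exp(-Th_T(\theta)-O(\sqrt T))$. All asymptotic estimates are uniform in $\theta$.

Put $\beta=1/\alpha$, $\delta=\kappa^{-3m}$ and $g=(2T)^\kappa$. Let $\Theta'\subset\Theta$ be a $\delta^2$-net with $\log|\Theta'|=O(m)$. For $j<b$, let $\psi_j^\theta$ map the state at the start of block $j$ to the state at the start of block $j+1$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$.

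*a) Step 1: The randomized predictor.* Define

$$\Gamma_j(\theta',\xi)=\delta\mathbb Z^d\cap\Big(\psi_j^{\theta'}(\xi)+\delta\sqrt d\,\big[\partial\psi_j^{\theta'}(\xi)\mathbb B+\mathbb B\big]\Big).$$

This set is nonempty. The cubes of side $\delta$ centered at its points have disjoint interiors. They lie in a box with half-sides $\delta\sqrt d\,(s_i+3/2)$, where the $s_i$ are the singular values of $\partial\psi_j^{\theta'}(\xi)$. Comparing volumes gives

$$|\Gamma_j(\theta',\xi)|\le(5\sqrt d)^d\Lambda\big(\partial\psi_j^{\theta'}(\xi)\big). \tag{10}$$

Using auxiliary randomness independent of the data, draw $\theta'$ uniformly from $\Theta'$ and set $\xi_0=0$. In block $j$, run the model $\theta'$ from the state $\xi_j$. After observing the block, draw $\xi_{j+1}$ uniformly from $\Gamma_j(\theta',\xi_j)$. The resulting predictive density $q_t'$ depends only on the auxiliary randomness and the data before time $t$.

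The weighted AM–GM inequality gives $x^\beta\le(2\beta-1)x+2(1-\beta)\sqrt x$ for $x\ge0$. Given the past and the auxiliary randomness, the mean of $(q_t'(y_t)/p_t(y_t))^\beta$ is thus at most $1-2(1-\beta)\mathsf H^2(p_t,q_t')$. It follows that

$$Z_T=\prod_{t=1}^T\left(\frac{q_t'(y_t)}{p_t(y_t)}\right)^{\beta}\exp\!\big(2(1-\beta)\mathsf H^2(p_t,q_t')\big)$$

has expectation at most one. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\mathbf E[Z_T\mid\text{data}]\le T^2\quad\text{for all large }T. \tag{11}$$

*b) Step 2: Tracking a given model.* Let $T$ be large enough that $|w_t|\le T$ for $t\le T$, and fix $\theta\in\Theta_T$. Let $\theta'$ be a nearest point of the net. Write $x^{(j)}=x_{jm+1}(\theta)$, and let $\xi_j$ be a nearest point of $\delta\mathbb Z^d$. Then $\xi_0=0$ and $|\xi_j-x^{(j)}|\le\delta\sqrt d/2$.

Run $\theta'$ through block $j$ from any point $x$ on the segment between $\xi_j$ and $x^{(j)}$. By (R), its distance $\eta_t$ from $x_t(\theta)$ satisfies $\eta_{t+1}\le\kappa\eta_t+g\delta^2$. This distance is therefore at most

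$$\eta=\kappa^m(\delta\sqrt d+g\delta^2)=O(\kappa^{-2m}).$$

In particular, the run stays in the ball of radius $2T$. For $j<b$, telescoping the product of the one-step Jacobians gives

$$\|\partial\psi_j^{\theta'}(x)-M_j(\theta)\|\le2mg\kappa^m\eta=o(1). \tag{12}$$

The distance recursion started at zero gives $|\psi_j^{\theta'}(x^{(j)})-x^{(j+1)}|\le\kappa^mg\delta^2=o(\delta)$. Integrating the Jacobian along the segment and using (12), we get

$$x^{(j+1)}=\psi_j^{\theta'}(\xi_j)+\partial\psi_j^{\theta'}(\xi_j)(x^{(j)}-\xi_j)+o(\delta).$$

Hence $\xi_{j+1}\in\Gamma_j(\theta',\xi_j)$ for large $T$.

By (12), corresponding singular values of $\partial\psi_j^{\theta'}(\xi_j)$ and $M_j(\theta)$ differ by at most one. Thus $\Lambda(\partial\psi_j^{\theta'}(\xi_j))\le2^d\Lambda(M_j(\theta))$. By (10), given the data, the randomized predictor makes exactly the choices $\theta',\xi_1,\dots,\xi_b$ with probability at least

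$$|\Theta'|^{-1}\prod_{j<b}\big[(10\sqrt d)^d\Lambda(M_j(\theta))\big]^{-1}=\exp\big(-Th_T(\theta)-O(\sqrt T)\big).$$

*c) Step 3: Comparing likelihoods.* For these choices, (R) bounds both $|\log q_t'(y_t)-\log q_{\theta,t}(y_t)|$ and $\|q_t'-q_{\theta,t}\|_{L^1}$ by $2g\eta$. Also $|\mathsf H^2(p,q)-\mathsf H^2(p,q')|\le\|q-q'\|_{L^1}^{1/2}$. Since $T\sqrt{g\eta}\to0$,

$$\log Z_T=T\beta\big(L_T(\theta)-L_T^\star\big)+2T(1-\beta)D_T(\theta)+o(1).$$

By (11) and Step 2, this is at most $Th_T(\theta)+O(\sqrt T)$. Multiplying by $\alpha/T$ gives (6). ∎

## Appendix III. Proof of Lemma 2

By (D1), the covariance operator of $\{w_t\}$ on $\ell^2$ is bounded above and below.

*(i)* The unit vectors $\sqrt{1-a^2}\,(1,a,a^2,\dots)$ tend weakly to zero as $a\uparrow1$. For fixed $a'$, the correlation of $Y(a')$ and $Y(a)$ therefore tends to zero. Choose $a_j\uparrow1$ so that the correlation of $Y(a_i)$ and $Y(a_j)$ has modulus at most $2^{-j}$ whenever $i<j$.

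By the arcsine formula for centered Gaussian pairs, the correlation of their signs obeys the same bound. The average of the first $j$ signs thus tends to zero in $L^2$. The signs are therefore eventually constant only on a null event, and each change of sign gives a zero. The argument for $U$ is identical.

*(ii)* The sequence $\{w_t\}$ is a centered Gaussian element of the separable Banach space of real sequences with norm $\sum_t|w_t|a^{t-1}$. The support of such an element is a closed linear subspace [16, Section 3.6].

A nonzero continuous functional on this space has the form $\sum_t\phi_t^\top w_t$ with $|\phi_t|=O(a^t)$. Its variance is at least $c\sum_t|\phi_t|^2>0$, so it does not vanish on the support. By the Hahn–Banach theorem, the support is the whole space. This space contains the coefficient sequence of $W^\circ$, and its norm dominates the supremum over $|z|\le a$. ∎

## Appendix IV. Proof of Proposition 1

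The true network, padded with zeros, belongs to the class. Hence $L_T(\hat\theta_T)\ge L_T^\star$. If $\rho\le1$, then $h_T\equiv0$, and (6) with $\alpha=2$ gives $D_T(\hat\theta_T)\to0$.

Now let $\rho>1$. All predictive probabilities in the class are at least some $\epsilon>0$.

*a) Step 1: Choice of a weight.* Fix an output symbol. Let $s_t$ be its indicator at time $t$, and let $e_t$ be $s_t$ minus its conditional probability under $p_t$. The martingale law of large numbers gives $\frac1T\sum_{t\le T}e_t\to0$ almost surely. The analytic functions

$$G_T(z)=\frac1T\sum_{t=1}^Te_t\sum_{k\ge0}z^ks_{t+k}$$

satisfy $|G_T(z)|\le1/(1-|z|)$. For large $T$, they also satisfy

$$G_T(0)\ge\frac\epsilon T\sum_{t\le T}s_t\ge\epsilon^2/2.$$

Fix a compact interval $I\subset(1/\rho,1)$ of positive length. By Montel's theorem and the identity theorem, every analytic function $G$ obeying these two bounds has $\max_I|G|\ge c_0$, where $c_0>0$ depends only on $\epsilon$ and $I$. Choose $\zeta=\zeta_T\in I$ with $|G_T(\zeta)|\ge c_0$.

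*b) Step 2: A unit which depends on the future.* Fix $\lambda\in(\max I,1)$. For $\mu\in[0,1]$ and small $\tau>0$, consider

$$v_t=\tau(s_t-\mu)+\zeta\operatorname{artanh}v_{t+1},\qquad t\ge1. \tag{13}$$

The right side maps the sequences bounded by $\tau/(1-\lambda)$ into themselves, and it is a $\lambda$-contraction in the supremum norm. Its fixed point is continuous in $\mu$. It is nonnegative for $\mu=0$ and nonpositive for $\mu=1$, as iteration from zero shows. Some $\mu$ therefore gives $v_1=0$. For this $\mu$, (13) says that

$$v_{t+1}=\tanh\big((v_t-\tau s_t+\tau\mu)/\zeta\big),\qquad v_1=0.$$

Thus $v_t$ is the state of a spare unit, whose weights are permitted when $\tau$ is small.

Iterating (13) gives $v_t=\tau\sum_{k\ge0}\zeta^k(s_{t+k}-\mu)+O(\tau^3)$, uniformly in $t,\zeta,\mu$ and the data. Hence

$$\frac1T\sum_{t=1}^Te_tv_t=\tau G_T(\zeta)+O(\tau^3)+o(1).$$

For a fixed, sufficiently small $\tau$, the modulus of this average is eventually at least $c_0\tau/2$.

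*c) Step 3: The gain.* Append this unit to the true network, and add $\delta v_t$ to the logit of the chosen symbol. The derivative of the log-likelihood with respect to that logit is $e_t$ at the true network, and the second derivative is everywhere at least $-1/4$. For the appropriate sign of $\delta$, the objective therefore increases by at least

$$|\delta|c_0\tau/2-\delta^2/8.$$

This is a positive constant for a fixed small $|\delta|\le R$. The gain of $\hat\theta_T$ is at least as large.

Finally, $\|p-q\|_{L^1}^2\le8\mathsf H^2(p,q)$ gives $L_T(\theta)-L_T^\star\le\sqrt{8D_T(\theta)}/\epsilon$, which bounds $D_T(\hat\theta_T)$ from below. Theorem 2 with $\alpha=1$ bounds $h_T(\hat\theta_T)$ from below. ∎
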